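\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proofof}[1]{\par\noindent\emph{Proof of #1.}}
  {\hfill$\blacksquare$\par\medskip}
\newcommand{\RE}{\mathbb{R}}
\newcommand{\CO}{\mathbb{C}}
\newcommand{\TT}{\mathbb{T}}

\title{A proof by deflation of the Kalman--Yakubovich--Popov lemma\\
for dominance analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The frequency domain theory of dominance rests on the
Kalman--Yakubovich--Popov lemma for $p$-dissipativity. We prove the lemma
by minimizing a Rayleigh quotient and removing the minimizer, one dimension
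at a time. The argument treats non-strict inequalities directly, for every
controllable system and every quadratic supply, without convex separation,
spectral factorization or optimal control. The clause of the lemma that
equates $p$ with a number of poles is false for unrestricted supplies. We
prove it for minimal systems when the supply is nonpositive at zero input,
the state is observable through the supply, and no pole lies on the shifted
imaginary axis. None of these three conditions can be omitted.
\end{abstract}

\section{Introduction}

The Kalman--Yakubovich--Popov (KYP) lemma grew out of the absolute
stability problem \cite{yakubovich,kalman}. It converts an inequality on a
frequency response into a quadratic storage. Miranda-Villatoro, Forni and
Sepulchre \cite[Theorem 3.3]{mfs} formulated it for storages with $p$
negative eigenvalues, and based on it their circle criterion for
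multistable and oscillatory Lur'e systems. They derive the frequency
inequality from the storage, and refer to \cite{bv,rantzer} for the hard
direction, which is the existence of the storage.

The standard routes to the hard direction are (i) spectral factorization
\cite{kalman,popov}; (ii) optimal control, where Parseval's identity is
used to show that an infimum over trajectories is finite, and this infimum
is then shown to be a quadratic storage \cite{willems,megretski}; and (iii)
convex duality \cite{rantzer,bv,vmr}. See \cite{gl} for the history. The
simplest proof known to us is Rantzer's \cite{rantzer}, of the third kind.
It separates two convex sets, and decomposes a positive semidefinite matrix
into single-frequency terms by constructing and diagonalizing a unitary
matrix. In the non-strict case, a further argument must exclude a
degenerate separating hyperplane.

This paper follows instead the textbook diagonalization of a Hermitian
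matrix. We minimize the supply over harmonic motions of unit norm. The
first-order conditions at the minimizer give a piece of the storage, of
rank at most two. Once this piece is subtracted, the minimizer can be
factored out, which leaves the same problem in one dimension less. The only
existence theorem taken from analysis is that a continuous function on a
compact set has a minimum. There is no dual matrix to decompose, and no
approximation by strict inequalities.

The closest earlier idea is Brune's synthesis of positive real impedances
\cite{brune}, which subtracts the minimum resistance and then lowers the
degree at the frequency of the minimum. Anderson and Moylan \cite{am} gave
its state-space and multiport form. Deflation is also a standard treatment
of KYP inequalities with a singular input weight, see e.g.\ \cite{ar}.
Induction on the order goes back, as we recall it, to \cite{yakubovich},
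and creating a real zero to drive an induction is a known device for sums
of squares \cite{clr}. Our contribution is a form of Brune's step for a
pair of linear maps. In that form it takes a few lines, treats all
frequencies alike, and needs no sign condition on the storage.

One correction to \cite[Theorem 3.3]{mfs} is unavoidable. That theorem has
two parts: a storage exists exactly when the frequency inequality holds,
and $p$ is the number of unstable poles of the shifted system. We prove the
first part for every supply. The second part is not argued in \cite{mfs},
and as printed it fails in both directions. We prove it under the
assumptions (A1)--(A3) below, and give a counterexample to the omission of
each. The circle criterion needs no such additional assumption.

Section \ref{sec:time} defines $p$-dissipativity and determines the inertia
of a storage. Section \ref{sec:freq} contains the deflation argument, the
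KYP lemma and the counterexamples. Section \ref{sec:lure} recovers the
circle criterion, and Section \ref{sec:concl} concludes.

\medskip
{\small\noindent\textbf{Notation.}
The unit circle is $\TT$, the open right half plane is $\CO_+$, and $^*$
denotes the adjoint. Eigenvalues and poles are counted with multiplicity.
For $M=M^*$ and a subspace $N$ containing $v_0$, we use repeatedly that
\begin{equation}\label{eq:null}
 v^*Mv\ge0 \text{ on } N \ \text{ and } \ v_0^*Mv_0=0
 \quad\Longrightarrow\quad Mv_0\perp N .
\end{equation}
To see this, expand the form at $v_0+tv$ for $v\in N$ and small scalars
$t$.\par}

\section{Dissipativity in the time domain}\label{sec:time}

\subsection{Dissipativity of linear systems}

Consider the real system
\begin{equation}\label{eq:sys}
 \dot x=Ax+Bu,\qquad y=Cx+Du,\qquad x\in\RE^n,\ u\in\RE^m,
\end{equation}
with transfer function $G(s)=C(sI-A)^{-1}B+D$. As in \cite{mfs}, the
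realization is minimal throughout. Fix a rate $\lambda\ge0$ and put
$A_\lambda=A+\lambda I$, so that the poles of $G(s-\lambda)$ are the
eigenvalues of $A_\lambda$. Fix also a supply
\[
 \sigma(y,u)=y^\top Qy+2y^\top Lu+u^\top Ru,\qquad Q=Q^\top,\ R=R^\top .
\]

\begin{definition}[\cite{fs,mfs}]
A \emph{storage} with margin $\varepsilon\ge0$ is a real symmetric matrix
$P$ such that
\begin{equation}\label{eq:diss}
 2x^\top P(A_\lambda x+Bu)\le\sigma(Cx+Du,u)-\varepsilon|x|^2
 \qquad\text{for all } x,u .
\end{equation}
The system is \emph{$p$-dissipative} with rate $\lambda$ if it has a
storage with $p$ negative and $n-p$ positive eigenvalues, and
\emph{strictly} so if this storage has a margin $\varepsilon>0$.
\end{definition}

\subsection{Inertia of the storage}

Three assumptions tie the inertia of a storage to the poles.
\begin{itemize}
\item[(A1)] $Q\le0$.
\item[(A2)] $G(s-\lambda)$ has no pole on the imaginary axis.
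\item[(A3)] The pair $([\,Q\ \ L\,]^\top C,\,A)$ is observable.
\end{itemize}
By minimality, (A3) holds whenever $[\,Q\ \ L\,]$ has full row rank. In
particular (A1) and (A3) are automatic for passivity ($Q=0$, $L=I$) and for
gain bounds ($Q=-I$, $L=0$). The next lemma is a variant of the classical
inertia theorems \cite{os,wimmer}.

\begin{lemma}\label{lem:inertia}
Assume (A1), and let $P$ be a storage with margin $\varepsilon$.
\begin{itemize}
\item[(i)] If $\varepsilon>0$, then (A2) holds.
\item[(ii)] If $\varepsilon>0$ or (A3) holds, then $P$ is nonsingular.
\item[(iii)] If $P$ is nonsingular and (A2) holds, then $P$ has as many
negative eigenvalues as $A_\lambda$ has eigenvalues in $\CO_+$.
\end{itemize}
\end{lemma}

\begin{proofof}{Lemma \ref{lem:inertia}}
Setting $u=0$ in \eqref{eq:diss} gives
\begin{equation}\label{eq:lyap}
 A_\lambda^\top P+PA_\lambda\le C^\top QC-\varepsilon I\le-\varepsilon I .
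\end{equation}

(i) The Hermitian form of the left side vanishes at any eigenvector of
$A_\lambda$ with imaginary eigenvalue. This is impossible if
$\varepsilon>0$.

(ii) Let $Px=0$ and $y=Cx$. By \eqref{eq:lyap},
$0\le y^\top Qy-\varepsilon|x|^2$. If $\varepsilon>0$, then $x=0$. If
$\varepsilon=0$, then $Qy=0$ and \eqref{eq:diss} is an equality at $(x,0)$.
Applying \eqref{eq:null} to the difference of its two sides gives
$y^\top Lu'-x'^\top PA_\lambda x=0$ for all $x',u'$. Hence $\ker P$ is
$A$-invariant and is annihilated by $[\,Q\ \ L\,]^\top C$. By (A3) it is
zero.

(iii) By \eqref{eq:lyap}, $x^\top Px$ is nonincreasing along
$\dot x=A_\lambda x$. Letting $t\to-\infty$ shows that it is nonpositive on
the unstable subspace, of dimension $k$ say. Letting $t\to+\infty$ shows
that it is nonnegative on the stable subspace, of dimension $n-k$. Suppose
$P$ has $\nu$ negative eigenvalues. The unstable subspace meets the
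positive spectral subspace of $P$ only at zero, so $k\le\nu$. In the same
way $n-k\le n-\nu$.
\end{proofof}

\section{Dissipativity in the frequency domain}\label{sec:freq}

\subsection{Construction of the storage by deflation}

The induction is easiest when state and input are not distinguished. Let
$E,F:V\to X$ be linear maps between finite-dimensional complex inner
product spaces. For $z\in\TT$ and Hermitian $P$ on $X$, put
\[
 N_z=\ker(F-zE),\qquad \Delta(P)=F^*PF-E^*PE .
\]
As in \cite{megretski}, $N_z$ represents the harmonic motions at one
frequency. The form $\Delta(P)$ is the change in storage, and since
$|z|=1$,
\begin{equation}\label{eq:lossless}
 v^*\Delta(P)v=0\qquad\text{for all } v\in N_z .
\end{equation}

\begin{lemma}[Deflation]\label{lem:main}
Let $M$ be Hermitian on $V$. Suppose that
\begin{itemize}
\item[(a)] $F-zE$ is onto for every $z\in\TT$;
\item[(b)] the subspaces $N_z$, $z\in\TT$, together span $V$;
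\item[(c)] $v^*Mv\ge0$ on $N_z$ for all but finitely many $z\in\TT$.
\end{itemize}
Then $M\ge\Delta(P)$ for some Hermitian $P$.
\end{lemma}

\begin{proofof}{Lemma \ref{lem:main}}
We use induction on $\dim V$, the case $V=0$ being trivial. By (a), the
orthogonal projector onto $N_z$ is $I-T^*(TT^*)^{-1}T$ with $T=F-zE$. It is
smooth in $z$, so (c) holds for every $z\in\TT$.

\smallskip
\underline{Minimization}: let $\mu\ge0$ be the minimum of $v^*Mv$ over the
compact set $\{(v,z): z\in\TT,\ v\in N_z,\ |v|=1\}$, which is nonempty by
(b). Let it be attained at $(v_0,z_0)$. It suffices to treat $M-\mu I$, so
we may assume $\mu=0$. Replacing $E$ by $z_0E$ preserves $\Delta$ and only
relabels the $N_z$, so we may assume $z_0=1$. Put $x_0=Ev_0=Fv_0$.

\smallskip
\underline{First-order conditions}: we find a Hermitian $P_0$ with
$Mv_0=\Delta(P_0)v_0$. If $x_0=0$, then $v_0$ lies in every $N_z$. Thus
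$Mv_0=0$ by \eqref{eq:null} and (b), and we take $P_0=0$.

Let $x_0\ne0$. By \eqref{eq:null}, $Mv_0\perp\ker(F-E)$, so
$Mv_0=(F-E)^*q$ for some $q\in X$. Let $v_\theta=v_0+O(\theta)$ be the
projection of $v_0$ onto $N_{e^{j\theta}}$. Since
$(F-E)v_\theta=(e^{j\theta}-1)Ev_\theta=j\theta x_0+O(\theta^2)$,
\[
 0\le v_\theta^*Mv_\theta
 =2\Re\{v_0^*Mv_\theta\}+O(\theta^2)
 =2\theta\,\Re\{jq^*x_0\}+O(\theta^2).
\]
As $\theta$ takes both signs, $q^*x_0$ is real. Therefore
\begin{equation}\label{eq:P0}
 P_0=\frac{qx_0^*+x_0q^*}{|x_0|^2}-\frac{q^*x_0}{|x_0|^4}\,x_0x_0^*
\end{equation}
is Hermitian. It maps $x_0$ to $q$, so $\Delta(P_0)v_0=(F-E)^*q=Mv_0$.

\smallskip
\underline{Deflation}: the operator $M_1=M-\Delta(P_0)$ annihilates $v_0$,
so its form descends to $V/\CO v_0$. By \eqref{eq:lossless}, this form is
nonnegative on every $N_z$. The maps $E,F$ descend to maps
$V/\CO v_0\to X/\CO x_0$, which inherit (a) and (b). To check (c), let
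$z\ne1$ and let the class of $v$ lie in the new kernel, that is,
$(F-zE)v=cx_0$ for a scalar $c$. Since $(F-zE)v_0=(1-z)x_0$, this class
contains
\[
 v-\frac{c}{1-z}\,v_0\in N_z ,
\]
so the form is nonnegative at it. The induction hypothesis now gives a
Hermitian form on $X/\CO x_0$ whose pullback $P_1$ to $X$ satisfies
$M_1\ge\Delta(P_1)$. Take $P=P_0+P_1$.
\end{proofof}

\subsection{The KYP lemma}

Call $\omega\in\RE\cup\{\infty\}$ \emph{admissible} if $j\omega$ is not an
eigenvalue of $A_\lambda$. For such $\omega$ put
\[
 H(\omega)=(j\omega I-A_\lambda)^{-1}B,\qquad
 \Pi(\omega)=
 \begin{bmatrix}G(j\omega-\lambda)\\ I\end{bmatrix}^*
 \begin{bmatrix}Q&L\\ L^\top&R\end{bmatrix}
 \begin{bmatrix}G(j\omega-\lambda)\\ I\end{bmatrix},
\]
where $H=0$ and $G=D$ at $\omega=\infty$. The frequency inequality is
\begin{equation}\label{eq:fdi}
 \Pi(\omega)\ge\varepsilon H(\omega)^*H(\omega)
 \qquad\text{for all admissible }\omega .
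\end{equation}
For $\varepsilon=0$ it is the inequality of \cite[Theorem 3.3]{mfs}.

\begin{theorem}[KYP lemma for $p$-dissipativity]\label{th:kyp}
Let \eqref{eq:sys} be minimal and let $\lambda\ge0$.
\begin{itemize}
\item[(i)] For every supply and every $\varepsilon\ge0$, a storage with
margin $\varepsilon$ exists if and only if \eqref{eq:fdi} holds. This part
needs only controllability of $(A,B)$.
\item[(ii)] Under (A1)--(A3), the system is $p$-dissipative with rate
$\lambda$ if and only if $G(s-\lambda)$ has $p$ poles in $\CO_+$ and
\eqref{eq:fdi} holds with $\varepsilon=0$.
\item[(iii)] Under (A1) alone, the system is strictly $p$-dissipative with
rate $\lambda$ if and only if $G(s-\lambda)$ has $p$ poles in $\CO_+$ and
\eqref{eq:fdi} holds for some $\varepsilon>0$.
\end{itemize}
\end{theorem}

\begin{proofof}{Theorem \ref{th:kyp}}
Let $M$ be the real symmetric matrix of the right side of \eqref{eq:diss}.
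For $v=(x,u)\in V=\CO^{n+m}$ write $\xi=A_\lambda x+Bu$, and define
$Ev=(x-\xi)/\sqrt2$ and $Fv=(x+\xi)/\sqrt2$. Then
$v^*\Delta(P)v=2\Re\{x^*P\xi\}$, so \eqref{eq:diss} reads $M\ge\Delta(P)$.
Moreover
\[
 (F-zE)v=\frac{\sqrt2\,(\xi-j\omega x)}{1-j\omega}
 \quad\text{for } z=\frac{1+j\omega}{1-j\omega},
 \qquad (F+E)v=\sqrt2\,x .
\]
The point $z=-1$ corresponds to $\omega=\infty$. For admissible $\omega$,
$N_z$ thus consists of the vectors $(H(\omega)u,u)$, and \eqref{eq:fdi}
says that $v^*Mv\ge0$ on these subspaces.

\smallskip
\underline{Necessity in (i)}: this is \eqref{eq:lossless}.

\smallskip
\underline{Sufficiency in (i)}: condition (c) of Lemma \ref{lem:main} is
given. By controllability, $c^*A_\lambda^kB=0$ for all $k\ge0$ forces
$c=0$. This applies to any $c$ with $c^*[\,A_\lambda-j\omega I\ \ B\,]=0$,
which gives (a). For (b), let a functional $c^*x+d^*u$ vanish on every
$N_z$. Taking $z=-1$ gives $d=0$. Then $c^*H(\omega)=0$ for large $\omega$,
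and expanding in powers of $1/\omega$ gives $c^*A_\lambda^kB=0$ for all
$k$, so $c=0$. The lemma yields a Hermitian $P$ with $M\ge\Delta(P)$.
Restricting to real $x,u$ shows that the entrywise real part of $P$ is a
storage.

\smallskip
\underline{Parts (ii) and (iii)}: under the stated assumptions, Lemma
\ref{lem:inertia} shows that every storage in question is nonsingular, with
as many negative eigenvalues as $G(s-\lambda)$ has poles in $\CO_+$. Both
parts therefore follow from (i).
\end{proofof}

\begin{example}\upshape
Take $G(s)=-1/((s+1)(s+3))$, $\lambda=2$ and $\sigma=2yu$. The shifted
system has the realization $\xi_1=x_2$, $\xi_2=x_1-u$, $y=x_1$, and
$\Pi(\omega)=2/(1+\omega^2)$. With $\varepsilon=0$, the minimum $\mu=0$ is
attained at $\omega=\infty$, $(x,u)=(0,1)$. There $x_0=B/\sqrt2$ and
$q=C^\top/\sqrt2$, and \eqref{eq:P0} gives
\[
 P_0=\begin{bmatrix}0&-1\\-1&0\end{bmatrix},
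 \qquad 2yu-2x^\top P_0\xi=2|x|^2 .
\]
A single step thus proves strict $1$-passivity. Note that $\Pi(\infty)=0$:
strict dissipativity corresponds to \eqref{eq:fdi} with $\varepsilon>0$,
and does not force $\Pi>0$ at infinity.
\end{example}

\subsection{The role of the assumptions}

The statement in \cite{mfs} is Theorem \ref{th:kyp}(ii) without
(A1)--(A3). One scalar family shows that none of the three can be dropped.

\begin{example}\upshape
Let $\lambda=0$, $\dot x=ax+u$, $y=x$ and $\sigma=2cy(ay+u)$. The system is
minimal, with $Q=2ac$, $L=c$, $R=0$ and $\Pi\equiv0$. Inequality
\eqref{eq:diss} reads $2(P-c)x\xi+\varepsilon x^2\le0$ for all real
$x,\xi$, so the only storage is $P=c$. In each case below $G$ has no pole
in $\CO_+$, so the unrestricted statement predicts $p$-dissipativity
exactly for $p=0$.
\begin{center}
\begin{tabular}{|c|c|l|}
\hline
$(a,c)$ & only assumption violated & the system is\\
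\hline
$(-1,-1)$ & (A1) & $1$-dissipative, not $0$-dissipative\\
$(0,-1)$ & (A2) & $1$-dissipative, not $0$-dissipative\\
$(-1,0)$ & (A3) & not $p$-dissipative for any $p$\\
\hline
\end{tabular}
\end{center}
\end{example}

\begin{remark}\label{rem:loop}\upshape
Supplies that violate (A1) can be handled by the usual loop transformation.
Suppose that some gain $K$, with $I+KD$ invertible, satisfies
$\sigma(y,-Ky)\le0$ for all $y$. Take $w=u+Ky$ as the new input. The change
of variables $(x,u)\mapsto(x,w)$ is invertible, and it preserves
minimality, the storages and their margins. The new supply
$\sigma(y,w-Ky)$ satisfies (A1). Hence Theorem \ref{th:kyp}(iii) applies,
with the poles of $G(I+KG)^{-1}$ counted in place of those of $G$. So does
part (ii), if the transformed data satisfy (A2) and (A3).
\end{remark}

\section{Dominance of Lur'e feedback systems}\label{sec:lure}

Close the loop around \eqref{eq:sys} by $u=-\varphi(y)$, with $\varphi$ of
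class $C^1$. We assume that the loop is well posed, in the sense that it
determines $y$ as a $C^1$ function of $x$, and write it as $\dot x=f(x)$.
It is \emph{strictly $p$-dominant} with rate $\lambda$ \cite{fs} if
\begin{equation}\label{eq:dom}
 \partial f(x)^\top P+P\,\partial f(x)+2\lambda P\le-\varepsilon I
 \qquad\text{for all } x,
\end{equation}
for some $\varepsilon>0$ and some constant symmetric $P$ with $p$ negative
and $n-p$ positive eigenvalues. Theorem \ref{th:kyp} recovers
\cite[Corollary 4.4]{mfs}.

\begin{corollary}[Circle criterion]\label{cor:circle}
Let $K_1,K_2$ be real matrices with $I+K_1D$ invertible, and put
$\tilde G=G(I+K_1G)^{-1}$ and $Z=(I+K_2G)(I+K_1G)^{-1}$. Suppose that
\begin{itemize}
\item[(i)] $\big((\partial\varphi(y)-K_1)\eta\big)^\top
(\partial\varphi(y)-K_2)\eta\le0$ for all $y,\eta$;
\item[(ii)] $\tilde G(s-\lambda)$ has $p$ poles in $\CO_+$ and none on the
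imaginary axis;
\item[(iii)] $Z(j\omega-\lambda)+Z(j\omega-\lambda)^*>0$ for all
$\omega\in\RE\cup\{\infty\}$.
\end{itemize}
Then the loop is strictly $p$-dominant with rate $\lambda$.
\end{corollary}

\begin{proofof}{Corollary \ref{cor:circle}}
With the input $w=u+K_1y$, the system is a minimal realization of
$\tilde G$. Give it the supply $2w^\top(w+(K_2-K_1)y)$. For these data
$Q=0$ and $\Pi=Z+Z^*$, since $Z=I+(K_2-K_1)\tilde G$. By (ii), $\Pi$ and
$H$ are continuous on the compact set $\RE\cup\{\infty\}$, so (iii) gives
\eqref{eq:fdi} for some $\varepsilon>0$. Theorem \ref{th:kyp}(iii) provides
a storage with positive margin and the required inertia. Along the
linearized loop, $\delta w=-(\partial\varphi(y)-K_1)\delta y$, and the
supply at $(\delta y,\delta w)$ is nonpositive by (i). Thus \eqref{eq:diss}
implies \eqref{eq:dom}.
\end{proofof}

\section{Conclusions}\label{sec:concl}

For a controllable system that satisfies the frequency inequality, a
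storage is obtained by repeating one step $n+m$ times: minimize the supply
over harmonic motions, subtract the piece of storage given by the
first-order conditions, and factor out the minimizer. No step refers to the
sign of the storage, which suits dominance analysis. The inertia is read
off afterwards from a Lyapunov inequality. For minimal systems it matches
the pole count under (A1)--(A3), and under (A1) alone in the strict case.

\end{document}
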